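# STABILITY IN STOCHASTIC PROGRAMMING WITH UNKNOWN LOCATION PARAMETER — SHARP EXPONENTS FOR THE OPTIMAL SOLUTION

Claude

*Autonomous unpublished manuscript*

Suppose that the distribution in a strongly concave stochastic program is known up to a shift. Kaňková [12] bounded the change of the optimal solution by the square root of the change of the shift. For chance constraints, the known Lipschitz estimates require a smooth distribution function [2], [8]. Many standard distributions do not have one.

We show that this smoothness is unnecessary. Consider one joint chance constraint with convex left-hand sides, a polyhedral set of decisions and a strongly concave objective with Lipschitz data. Let the distribution be $r$-concave, for instance logarithmic concave. It may be singular if the objective has Lipschitz mixed differences. Let the constraint functions and the expected objective be piecewise $C^{1,\theta}$, $0<\theta\le1$. Then, at every parameter $a$ satisfying Slater's condition or the monotonicity condition of [12], a small shift $h$ moves the solution by at most $C_a\|h\|^{(1+\theta)/2}$. The exponent is optimal. For $\theta=1$, a root-$N$ estimate of the parameter therefore gives a root-$N$ estimate of the solution.

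For problems without a chance constraint we obtain a characterization. Let $0<\tau\le1$. The exponent $1/(2-\tau)$ holds uniformly over Lipschitz, strongly concave objectives if and only if a shift $h$ changes the distribution by $O(\|h\|^\tau)$ in total variation.

## 1. INTRODUCTION

Let $E_n$ be the $n$-dimensional Euclidean space and $E_n^+$ its nonnegative orthant. Inequalities between vectors are componentwise, and $\mathbf 1=(1,\dots,1)$. Let $\xi$ be a random vector in $E_\ell$ with a known distribution $P_0$. We write $P_a$ for the distribution of $\xi+a$, where $a\in A\subset E_\ell$ is unknown.

Let $X\subset E_n$, $g:X\times E_\ell\to E_1$, $f=(f_1,\dots,f_\ell):E_n\to E_\ell$ and $\alpha\in(0,1)$ be given. We put
$$G(x,a)=\mathsf E\,g(x,\xi+a)$$
and assume throughout that this expectation is finite. As in [12], there are two deterministic equivalents.

I. Find $\max\{G(x,a)\mid x\in X\}$. The solution is denoted by $\bar x_a$.

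II. Find $\max\{G(x,a)\mid x\in X_a\}$, where
$$X_a=\{x\in X: P\{f(x)\le\xi+a\}\ge\alpha\}.$$
The solution is denoted by $x_a$ and the optimal value by $\operatorname{val}(a)$.

With
$$H(y)=P\{\xi\ge y\},\qquad Z=\{y\in E_\ell:H(y)\ge\alpha\},$$
we have $X_a=\{x\in X:f(x)-a\in Z\}$. The set $Z$ is closed, and $y'\le y\in Z$ implies $y'\in Z$.

The main stability theorem of [12], Theorem 2 there, concerns the equivalent II. For a strongly concave objective and convex feasible sets it gives
$$\|x_b-x_a\|^2\le C\|b-a\|,\qquad a\le b. \tag{1}$$
Convex $f_i$ together with a logarithmic concave $P_0$ are proposed in [12] as the way to secure convexity. Theorem 1 of that paper is the analogue of (1) for the equivalent I.

Square-root estimates under general perturbations of the measure were developed by Römisch and Schultz [15] and by Henrion and Römisch [8]. The latter paper also proves upper Lipschitz continuity for linear-quadratic models with $C^{1,1}$ distribution functions. The general theory of upper Lipschitz stability [2], [13] likewise needs second-order regularity of the constraints. A recent approach to related nonsmooth problems assumes $C^2$-cone reducibility [5]. However, $H$ is not differentiable for independent exponential or uniform components. For gamma components with shape parameter in $(1,2)$ it is not even piecewise $C^{1,1}$.

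Our aim is to prove, for every $r$-concave $P_0$ and under the assumptions on $f$ and $g$ listed in Section 3, that
$$\|x_b-x_a\|\le C_a\|b-a\|^{(1+\theta)/2}. \tag{2}$$
Here $\theta$ measures the smoothness of $f$ and $G(\cdot,a)$ alone. The proof rests on the fact that the *mixed* second differences of $H$ are bounded, although the pure ones need not be. A sign-compatible decomposition of $x_b-x_a$ makes the pure differences enter with a favourable sign.

**Remarks.**

1. Relation (2) needs more than (1), namely convex $f_i$, an $r$-concave $P_0$ and some smoothness of $f$ and $G$. Section 5 shows that no exponent above $1/2$ holds in general if either of the last two requirements is dropped. It also shows that (2) cannot be made uniform in $a$.

2. The results of [8] admit perturbations other than shifts, and non-unique solutions. We do not treat these.

3. Sign-compatible decompositions come from proximity theorems for linear and separable programs [4], [10]. Estimating a solution by comparing upper and lower bounds on the optimal value is a standard method [2]. A first-order predecessor of our bound on mixed differences is the Lipschitz property of quasi-concave distribution functions in [9].

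## 2. AUXILIARY ASSERTIONS AND DEFINITIONS

The letter $C$ denotes constants whose value may change from line to line.

**Definition 1.** A function $k$ on a convex set is strongly concave with a parameter $\rho>0$ if
$$k(\lambda x+(1-\lambda)x')\ge\lambda k(x)+(1-\lambda)k(x')+\lambda(1-\lambda)\rho\|x-x'\|^2$$
for all $x,x'$ in the set and all $\lambda\in[0,1]$.

In terms of the directional derivative, this implies
$$k(x')\le k(x)+k'(x;x'-x)-\rho\|x'-x\|^2. \tag{3}$$
If $x$ is a maximizer, the derivative in (3) is nonpositive.

**Definition 2.** Let $r<0$. A probability measure $P$ is $r$-concave if
$$P(\lambda B+(1-\lambda)B')\ge[\lambda P(B)^r+(1-\lambda)P(B')^r]^{1/r}$$
for all $\lambda\in(0,1)$ and all compact sets $B,B'$ of positive measure.

Logarithmic concave measures are $r$-concave for every $r<0$. By inner regularity the inequality extends to closed sets. Hence linear images of $r$-concave measures are $r$-concave. Moreover, if $P_0$ is $r$-concave, then $H^r$ is convex (with $0^r=+\infty$), and so is $Z$.

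We use the following theorem of Borell [3]. An $r$-concave probability measure on $E_k$ which is not concentrated on a hyperplane has a density $W^{-m}$, where $m=k+1/|r|$ and $W:E_k\to(0,+\infty]$ is convex.

For a signed measure $\nu$ let $\|\nu\|=\sup_{|\chi|\le1}|\int\chi\,d\nu|$. We put
$$\omega(t)=\sup_{\|h\|\le t}\|P_h-P_0\|.$$

The first lemma is known in substance, cf. [1].

**Lemma 1.** Let an $r$-concave probability measure on $E_k$ not be concentrated on a hyperplane. Then its density is bounded, and its modulus satisfies $\omega(t)\le Ct$.

*Proof.* Choose a ball $B$ with centre $z_0$ on which $W\le M<\infty$. If $W(z)=\lambda<1$, then $W\le\lambda(1+M)$ on $(1-\lambda)z+\lambda B$. Integration gives $1\ge\lambda^{k-m}(1+M)^{-m}\operatorname{vol}B$. As $m>k$, it follows that $\inf W>0$.

The convex set $\{W\le M+1\}$ contains $B$ and has finite volume. It therefore lies in an open ball with centre $z_0$ and some radius $R$. By convexity, $W(z)\ge\|z-z_0\|/R$ outside that ball. Thus the density $p=W^{-m}$ satisfies $p(z)\le C(1+\|z\|)^{-m}$.

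The density is unimodal on every line. For a coordinate vector $e_i$ we thus have
$$\int|p(z+te_i)-p(z)|\,dz_i\le2|t|\sup_{z_i}p(z).$$
The right-hand side is integrable in the remaining variables. Shifting one coordinate at a time gives $\omega(t)\le Ct$. □

The next proof uses the telescoping device familiar from Marchaud's inequality [6].

**Lemma 2.** Let $P_0$ be arbitrary, $x,x'\in X$, $\delta=\|x-x'\|$ and $\varepsilon=\|b-a\|$. Suppose that

1. $g(x,\cdot)$ and $g(x',\cdot)$ are Lipschitz with constant $L$,
2. $|g(x,z)-g(x',z)|\le L'\delta$ for all $z$.

Then
$$|G(x,b)-G(x',b)-G(x,a)+G(x',a)|\le(2L+L')\,\varepsilon\,\omega(\delta+\varepsilon).$$

*Proof.* We may assume $\delta,\varepsilon>0$. Put $h=b-a$, $m=\lceil\delta/\varepsilon\rceil$, $k=g(x,\cdot)-g(x',\cdot)$ and
$$D(c)=\int[k(z+h)-k(z)]\,P_c(dz).$$
We have to estimate $D(a)$. The integrand is bounded by $2L\varepsilon$, so
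$$|D(a+jh)-D(a)|\le2L\varepsilon\,\omega(m\varepsilon),\qquad 0\le j<m.$$
On the other hand,
$$\Big|\sum_{j=0}^{m-1}D(a+jh)\Big|=\Big|\int k\,d(P_{a+mh}-P_a)\Big|\le L'\delta\,\omega(m\varepsilon).$$
Hence $|D(a)|\le(2L\varepsilon+L'\delta/m)\,\omega(m\varepsilon)$. Finally, $\delta/m\le\varepsilon$ and $m\varepsilon\le\delta+\varepsilon$. □

**Lemma 3.** Let $\mathcal C$ be a convex polyhedral cone and $\Lambda$ a linear mapping. There is $\kappa$ such that every $w\in\mathcal C$ can be written as $w=w'+w''$ with
$$w',w''\in\mathcal C,\qquad\Lambda w''=0,\qquad\|w'\|\le\kappa\|\Lambda w\|.$$

*Proof.* By Hoffman's theorem [11], the distance of a point from the solution set of a consistent system of linear inequalities is at most a constant times the norm of its violation. The constant does not depend on the right-hand side.

Write $\mathcal C=\{w:Bw\ge0\}$ and consider the system
$$0\le Bw''\le Bw,\qquad\Lambda w''=0$$
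in the unknown $w''$. It has the solution $0$, and the point $w$ violates only the equation. So there is a solution with $\|w-w''\|\le\kappa\|\Lambda w\|$. Put $w'=w-w''$. □

**Lemma 4.** Let $\eta=(\eta_1,\dots,\eta_k)$ have an $r$-concave distribution. Suppose that no component is a.s. constant, and that none is a.s. an increasing affine function of another. Put $S(t)=P\{\eta\ge t\}$ and $\varphi=S^r$, and let $S(t^0)>0$.

Then $S$ is Lipschitz, and $\varphi$ is convex and nondecreasing. Moreover, there is $K$ such that
$$\varphi(t^0+p)+\varphi(t^0+q)\le\varphi(t^0)+\varphi(t^0+p+q)+K\|p\|\,\|q\| \tag{4}$$
for all sufficiently small $p,q\in E_k$ satisfying $p_jq_j\ge0$, $j=1,\dots,k$.

*Proof.* By Lemma 1 every $\eta_j$ has a bounded density, so $S$ is Lipschitz. Convexity follows from Definition 2, and monotonicity from $r<0$.

Write $\Delta_wS(t)=S(t+w)-S(t)$. For $i\ne j$,
$$|\Delta_{\sigma e_i}\Delta_{\sigma'e_j}S(t)|\le P\{\eta_i\in I,\ \eta_j\in J\}, \tag{5}$$
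where $I$ is the closed interval with endpoints $t_i,t_i+\sigma$, and $J$ that with endpoints $t_j,t_j+\sigma'$. We claim that (5) is at most $C|\sigma\sigma'|$ for $t$ near $t^0$ and small $\sigma,\sigma'$.

If $(\eta_i,\eta_j)$ is not concentrated on a line, the claim follows from Lemma 1. Otherwise our assumptions give $\eta_i+c\eta_j=c'$ a.s. with $c>0$. Since $S(t^0)>0$ and $\eta_i$ has no atoms, $t_i^0+ct_j^0<c'$. The rectangle $I\times J$ then misses the line, and (5) vanishes.

To pass to $\varphi$, let $s_{00},s_{10},s_{01},s_{11}$ be the four values of $S$ in (5), with $s_{00}=S(t)$ and $s_{11}=S(t+\sigma e_i+\sigma'e_j)$. Put $s^*=s_{10}+s_{01}-s_{00}$. All five numbers are close to $S(t^0)$, where $s\mapsto s^r$ has bounded first and second derivatives. Therefore
$$|s_{11}^r-s_{10}^r-s_{01}^r+s_{00}^r|\le C|s_{11}-s^*|+C|s_{10}-s_{00}|\,|s_{01}-s_{00}|\le C|\sigma\sigma'|. \tag{6}$$

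Finally, telescoping gives
$$\Delta_p\Delta_q\varphi(t^0)=\sum_{i,j}\Delta_{p_ie_i}\Delta_{q_je_j}\varphi\Big(t^0+\sum_{i'<i}p_{i'}e_{i'}+\sum_{j'<j}q_{j'}e_{j'}\Big).$$
The terms with $i=j$ are nonnegative, because $\varphi$ is convex and $p_iq_i\ge0$. By (6), the others are at least $-C|p_iq_j|$. This proves (4). □

We call a function *polyhedral sublinear* if it is the maximum of finitely many linear forms. The following lemma is the main step. It replaces a feasible step $d$ of a linearized problem by a short step which is equally good and almost feasible.

**Lemma 5.** Let $P_0$ be $r$-concave and $y^0\in Z$. Let $\mathcal T\subset E_n$ be a convex polyhedral cone. Let $F_1,\dots,F_\ell$ and $-\Gamma$ be polyhedral sublinear functions on $E_n$, and $F=(F_1,\dots,F_\ell)$.

Then there are $\varepsilon_0,C>0$ with the following property. If
$$d\in\mathcal T,\quad\|d\|+\|h\|\le\varepsilon_0,\quad y^0+F(d)-h\in Z,\quad\mu=\|h\|+|\Gamma(d)|,$$
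then some $u\in\mathcal T$ satisfies
$$\|u\|\le C\mu,\qquad\Gamma(u)\ge\Gamma(d),\qquad y^0+F(u)-h-C\mu(\|d\|+\mu)\mathbf 1\in Z. \tag{7}$$

*Proof.* First we remove the degenerate components of $\xi$. Let $I_0$ consist of the indices for which $\xi_i$ is a.s. equal to a constant $\beta_i$. Divide the other indices into classes $I_1,\dots,I_k$ of components which are a.s. increasing affine functions of each other. Choose one component $\eta_j$ from each class. Then $\xi_i=c_i\eta_j+\beta_i$ with $c_i>0$ for $i\in I_j$, and $\eta$ satisfies the assumptions of Lemma 4. (If $k=0$, put $S=\varphi=1$.)

Define $\pi_j(y)=\max_{i\in I_j}(y_i-\beta_i)/c_i$. Then
$$y\in Z\iff y_i\le\beta_i\ \ (i\in I_0)\quad\text{and}\quad\varphi(\pi(y))\le\alpha^r. \tag{8}$$
Let $t^0=\pi(y^0)$. Let $\Phi_j(d,h)$ be the maximum of $(F_i(d)-h_i)/c_i$ over those $i\in I_j$ at which $\pi_j(y^0)$ is attained. Put
$$\mathcal D=\{(d,h):d\in\mathcal T,\ F_i(d)\le h_i\text{ for all }i\in I_0\text{ with }y_i^0=\beta_i\}.$$
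The $\Phi_j$ are polyhedral sublinear, and $\mathcal D$ is a convex polyhedral cone. For small $(d,h)$ with $d\in\mathcal T$ we have $\pi(y^0+F(d)-h)=t^0+\Phi(d,h)$, and so
$$y^0+F(d)-h\in Z\iff(d,h)\in\mathcal D\quad\text{and}\quad\varphi(t^0+\Phi(d,h))\le\alpha^r. \tag{9}$$

Next we decompose the step. The cone $\mathcal D$ is a finite union of convex polyhedral cones on each of which $\Gamma$ and all $\Phi_j$ are linear and no $\Phi_j$ changes sign. The given pair $(d,h)$ belongs to one of them, say $\mathcal C$. Apply Lemma 3 with a linear mapping equal to $(d,h)\mapsto(h,\Gamma(d))$ on $\mathcal C$. We obtain
$$(d,h)=(u^0,h)+(v,0),\qquad\Gamma(v)=0,\qquad\|(u^0,h)\|\le C\mu,$$
with both summands in $\mathcal C$. Put $p=\Phi(u^0,h)$ and $q=\Phi(v,0)$. Then $\Gamma(u^0)=\Gamma(d)$ and
$$p+q=\Phi(d,h),\quad p_jq_j\ge0,\quad\|p\|\le C\mu,\quad\|q\|\le C(\|d\|+\mu).$$
All these vectors are small if $\varepsilon_0$ is small. We distinguish two cases, which do not depend on $(d,h)$.

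a) *There is $\bar v$ with $(\bar v,0)\in\mathcal D$, $\Gamma(\bar v)\ge0$ and $\varphi(t^0+\Phi(\bar v,0))<\alpha^r$.*

Fix such a $\bar v$. By continuity there is $\varepsilon_1>0$ such that $\varphi(t^0+\Phi(\bar v,0)+w)\le\alpha^r$ whenever $\|w\|\le\varepsilon_1$. Put $\lambda=\|p\|/\varepsilon_1$, which is at most $1$ for small $\varepsilon_0$, and $u=u^0+\lambda\bar v$.

Then $(u,h)\in\mathcal D$, $\|u\|\le C\mu$ and $\Gamma(u)\ge\Gamma(d)$. For $\lambda>0$, sublinearity gives
$$t^0+\Phi(u,h)\le(1-\lambda)t^0+\lambda\big(t^0+\Phi(\bar v,0)+p/\lambda\big).$$
Since $\varphi$ is convex and nondecreasing, $\varphi(t^0+\Phi(u,h))\le\alpha^r$. This also holds for $\lambda=0$, when $p=0$. By (9), $y^0+F(u)-h\in Z$, which implies (7).

b) *No such $\bar v$ exists.*

Then $k\ge1$ and $\varphi(t^0+q)\ge\alpha^r$. Both $\varphi(t^0)$ and $\varphi(t^0+p+q)$ are at most $\alpha^r$. Lemma 4 therefore gives
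$$\varphi(t^0+p)\le\alpha^r+\sigma,\qquad\sigma=K\|p\|\,\|q\|.$$
Since $\alpha<1$, there are $R,\varepsilon_2>0$ such that $\varphi(t-R\mathbf 1)\le\alpha^r-\varepsilon_2$ for all $t$ near $t^0$. Take the convex combination of $t^0+p$ and $t^0+p-R\mathbf 1$ with weight $\sigma/(\sigma+\varepsilon_2)$ on the second point. By convexity and monotonicity,
$$\varphi\big(t^0+p-(R\sigma/\varepsilon_2)\mathbf 1\big)\le\alpha^r.$$
With $c=\max_i c_i$ we have $\pi(y-cs\mathbf 1)\le\pi(y)-s\mathbf 1$ for $s\ge0$. The inequalities in (8) indexed by $I_0$ hold at $y^0+F(u^0)-h$, because $(u^0,h)$ is a small element of $\mathcal D$. Hence (8) yields (7) with $u=u^0$. □

We shall need one of two regularity conditions at a parameter $a$.

(R1) $f(\hat x)-a\in\operatorname{int}Z$ for some $\hat x\in X$.

(R2) $X=E_n^+$, and there is $\gamma_1>0$ such that $f_i(x')-f_i(x)\ge\gamma_1\sum_j(x_j'-x_j)$ for all $i$ and all $x\le x'$.

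The first is Slater's condition. The second is the condition of [12] and does not depend on $a$. The next lemma is a standard error bound; under (R2) it is a variant of [12, Lemma 3].

**Lemma 6.** Let $X$, $Z$ and the $f_i$ be convex, and let $X_b\neq\emptyset$ for all $b\in A$. Let (R1) or (R2) hold at $a\in A$. Then $a$ has a bounded neighbourhood $U$ in $A$ with the following property. For every bounded $B\subset X$ there is $\kappa$ such that
$$x\in B,\ \ b\in U,\ \ \sigma\ge0,\ \ f(x)-b-\sigma\mathbf 1\in Z\quad\Longrightarrow\quad\operatorname{dist}(x,X_b)\le\kappa\sigma. \tag{10}$$
Under (R2) this holds for all $x\in X$ and $b\in A$, with $\kappa=1/\gamma_1$.

*Proof.* Under (R1) there is $\varepsilon_1>0$ such that $f(\hat x)-b+\varepsilon_1\mathbf 1\in Z$ for all $b$ near $a$. For $\lambda=\sigma/(\sigma+\varepsilon_1)$, convexity gives $(1-\lambda)x+\lambda\hat x\in X_b$. This proves (10).

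Under (R2), monotonicity and $X_b\ne\emptyset$ give $0\in X_b$. This settles the case $\sum_jx_j\le\sigma/\gamma_1$. Otherwise let $x'$ be the multiple of $x$ whose coordinate sum is smaller by $\sigma/\gamma_1$. Then $f(x')\le f(x)-\sigma\mathbf 1$, so $x'\in X_b$, and $\|x'-x\|\le\sigma/\gamma_1$. □

Note that a point $x\in X_c$ satisfies $f(x)-b-\sigma\mathbf 1\in Z$ with $\sigma=\|b-c\|$.

## 3. STABILITY RESULTS

We begin with the equivalent I. Here $A=E_\ell$, and we assume that

i) $X$ is nonempty, compact and convex,

ii) $g$ is Lipschitz in $z$ with constant $L$ and Lipschitz in $x$ with constant $L'$,

iii) $g(\cdot,z)$ is strongly concave on $X$ with a parameter $\rho>0$ for every $z$.

Lipschitz continuity in $x$ is not required in [12, Theorem 1].

**Theorem 1.** Let $P_0$ be any probability measure. Under i)–iii),
$$2\rho\|\bar x_b-\bar x_a\|^2\le(2L+L')\,\|b-a\|\;\omega\big(\|\bar x_b-\bar x_a\|+\|b-a\|\big). \tag{11}$$
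Moreover, for every $\tau\in(0,1]$ the following statements are equivalent.

1. $\omega(t)=O(t^\tau)$ as $t\to0$.
2. For all $L,L',\rho$ there is $C$ such that every problem satisfying i)–iii) with these constants obeys
$$\|\bar x_b-\bar x_a\|\le C\|b-a\|^{1/(2-\tau)}\qquad\text{whenever }\|b-a\|\le1.$$

*Proof.* Put $\delta=\|\bar x_b-\bar x_a\|$ and $\varepsilon=\|b-a\|$. Applying (3) at both maximizers and adding, we get
$$2\rho\delta^2\le G(\bar x_b,b)-G(\bar x_a,b)-G(\bar x_b,a)+G(\bar x_a,a).$$
Lemma 2 now gives (11). Under statement 1, it follows that $\delta\le\varepsilon$ or $\delta^{2-\tau}\le C\varepsilon$. This proves statement 2.

Conversely, let statement 2 hold for $L=1$, $L'=3$, $\rho=1$ with a constant $C_0\ge1$. Fix any $\delta\in(0,1]$. Let $U_\delta$ be the uniform distribution on $[0,\delta]^\ell$ and $Q_\delta=P_0*U_\delta$. For a Borel function $\chi$ with $|\chi|\le1$, put
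$$\gamma(z)=\frac1{2\sqrt\ell}\Big(\int\chi(z+w)\,U_\delta(dw)-\int\chi\,dQ_\delta\Big).$$
Then $|\gamma|\le1$ and $\mathsf E\gamma(\xi)=0$. Since a shift $w$ changes $U_\delta$ by at most $2\sqrt\ell\,\|w\|/\delta$ in norm, $\gamma$ is Lipschitz with constant $1/\delta$.

Let $[x]_\delta$ be the projection of $x\in E_1$ onto $[-\delta,\delta]$. Define
$$g(x,z)=-x^2+\gamma(z)[x]_\delta-(|x|-\delta)^+,\qquad x\in X=[-1,1].$$
The last two terms form a piecewise linear function of $x$ with successive slopes $1,\gamma(z),-1$, which is concave. So i)–iii) hold with the chosen constants. The solution is
$$\bar x_h=\big[\tfrac12\mathsf E\gamma(\xi+h)\big]_\delta,\qquad\bar x_0=0.$$

If $\|h\|\le(\delta/(2C_0))^{2-\tau}$, then $|\bar x_h|\le\delta/2$, and hence $|\mathsf E\gamma(\xi+h)|\le\delta$. As $\chi$ was arbitrary,
$$\|Q_\delta(\cdot-h)-Q_\delta\|\le2\sqrt\ell\,\delta.$$
Every $w$ with $\|w\|\le\sqrt\ell\,\delta$ is a sum of at most $C\delta^{\tau-1}$ such shifts. Therefore
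$$\|Q_\delta(\cdot-w)-Q_\delta\|\le C\delta^\tau. \tag{12}$$

The measure $Q_{2\delta}$ is the average of the translates of $Q_\delta$ by the vectors in $\{0,\delta\}^\ell$. Thus $\|Q_{2\delta}-Q_\delta\|\le C\delta^\tau$. We sum over the scales $2^{-j}\delta$. Since $Q_{2^{-j}\delta}\to P_0$ weakly and the norm is weakly lower semicontinuous, $\|Q_\delta-P_0\|\le C\delta^\tau$. Together with (12), this gives $\omega(\delta)\le C\delta^\tau$. □

**Remark.** The method of [16], [17] bounds the change of the solution by the Lipschitz constant of $G(\cdot,b)-G(\cdot,a)$, which is at most $L'\omega(\|b-a\|)$; see also [7]. Combined with [12], it gives the exponent $\max\{1/2,\tau\}$. Thus the implication $1\Rightarrow2$ is known for $\tau=1$. For every $0<\tau<1$ the exponent $1/(2-\tau)$ is strictly larger.

We turn to the equivalent II and assume that

i') $X$ is a convex polyhedron, the $f_i$ are convex, $P_0$ is $r$-concave for some $r<0$, and $X_b\ne\emptyset$ for all $b\in A$;

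ii') a) $g(x,\cdot)$ is Lipschitz with a constant $L$ independent of $x\in X$,

b) $g(\cdot,z)$ is Lipschitz on each bounded subset of $X$, with a constant independent of $z$,

c) every $g(\cdot,z)$ is strongly concave with a parameter $\rho>0$ on a convex set $X^*\subset X$ containing all $X_b$, $b\in A$;

iii') either $P_0$ is absolutely continuous, or for each bounded $B\subset X$ there is $K$ with
$$|g(x,z)-g(x',z)-g(x,z')+g(x',z')|\le K\|x-x'\|\,\|z-z'\|$$
for all $x,x'\in B$ and $z,z'\in E_\ell$.

Under these assumptions $X_b$ is closed and convex. By (3), the function $G(\cdot,b)$ has bounded upper level sets on $X_b$. Hence $x_b$ exists and is unique. The last assumption concerns one parameter $a\in A$ and a number $\theta\in(0,1]$.

iv') There are polyhedral sublinear functions $F_1,\dots,F_\ell,-\Gamma$ and a constant $M$ such that, for all small $u$ with $x_a+u\in X$,
$$|f_i(x_a+u)-f_i(x_a)-F_i(u)|\le M\|u\|^{1+\theta},\qquad i=1,\dots,\ell,$$
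$$|G(x_a+u,a)-G(x_a,a)-\Gamma(u)|\le M\|u\|^{1+\theta}.$$

Assumption iv') holds if each of the functions $f_i$ and $-G(\cdot,a)$ is a maximum of finitely many functions with locally $\theta$-Hölder gradients. This is the meaning of "piecewise $C^{1,\theta}$" above. For linear $f$ and a quadratic objective, iv') holds with $\theta=1$ at every $a$.

**Theorem 2.** Let i')–iii') be fulfilled, and let (R1) or (R2) hold at $a\in A$. Then there are a neighbourhood $U$ of $a$ in $A$ and a constant $C$ such that
$$|\operatorname{val}(b)-\operatorname{val}(c)|\le C\|b-c\|,\qquad\|x_b-x_c\|^2\le C\|b-c\|,\qquad b,c\in U. \tag{13}$$
If iv') is also fulfilled, then $U$ and $C$ can be chosen so that
$$\|x_b-x_a\|\le C\|b-a\|^{(1+\theta)/2},\qquad b\in U. \tag{14}$$
If, moreover, $\theta=1$ and (R2) holds, then (14) is valid for all $b\in A$.

Relation (13) is the familiar square-root estimate and is included because the proof needs it. The new assertion is (14).

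*Proof.* First we prove (13). Take $U$ from Lemma 6. For $b\in U$ there is $x'\in X_b$ with $\|x'-x_a\|\le C\|b-a\|$. Hence
$$G(x_b,a)\ge G(x',a)-2L\|b-a\|\ge G(x_a,a)-C\|b-a\|. \tag{15}$$
By (3) and ii'),
$$G(x_b,a)\le G(x_a,a)+C\|x_b-x_a\|-\rho\|x_b-x_a\|^2.$$
So the points $x_b$, $b\in U$, form a bounded set.

For $b,c\in U$, Lemma 6 now gives $x'\in X_b$ with $\|x'-x_c\|\le C\|b-c\|$. Then
$$\operatorname{val}(b)\ge G(x',b)\ge\operatorname{val}(c)-C\|b-c\|.$$
By symmetry, the first inequality in (13) follows. The second follows from
$$\rho\|x'-x_b\|^2\le\operatorname{val}(b)-G(x',b)\le C\|b-c\|.$$

Next we prove (14). Put
$$h=b-a,\quad\varepsilon=\|h\|,\quad d=x_b-x_a,\quad y^0=f(x_a)-a,$$
and let $\mathcal T$ be the tangent cone of $X$ at $x_a$. By (13), we can make $\varepsilon$ and $\|d\|$ as small as needed by shrinking $U$.

Since $X$ is a polyhedron, $x_a+u\in X$ for all small $u\in\mathcal T$. By iv'), the functions $F_i$ and $\Gamma$ agree on $\mathcal T$ with the directional derivatives of $f_i$ and $G(\cdot,a)$ at $x_a$. Thus (3) reads
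$$G(x_b,a)\le G(x_a,a)+\Gamma(d)-\rho\|d\|^2. \tag{16}$$

From (15) and (16) we get $\Gamma(d)\ge-C\varepsilon$. Lemma 6 also gives $x''\in X_a$ with $\|x''-x_b\|\le C\varepsilon$. Optimality of $x_a$ implies $\Gamma(x''-x_a)\le0$, and $\Gamma$ is Lipschitz. Consequently,
$$|\Gamma(d)|\le C\varepsilon.$$

Convexity of the $f_i$ gives $y^0+F(d)-h\le f(x_b)-b\in Z$. We may therefore apply Lemma 5, with $\mu\le C\varepsilon$. It gives $u\in\mathcal T$ with $\|u\|\le C\varepsilon$ and $\Gamma(u)\ge\Gamma(d)$. By (7) and iv'), this vector satisfies
$$f(x_a+u)-b-C\sigma\mathbf 1\in Z,\qquad\sigma=\varepsilon\|d\|+\varepsilon^{1+\theta}.$$
By Lemma 6, the point $x_a+u$ lies within $C\sigma$ of $X_b$. Optimality of $x_b$ yields
$$G(x_b,b)-G(x_a+u,b)\ge-C\sigma.$$

Replacing the second argument $b$ by $a$ changes the left-hand side by at most $C\varepsilon(\|d-u\|+\varepsilon)\le C\sigma$. For absolutely continuous $P_0$ this follows from Lemmas 1 and 2. In the other case it follows by integrating the inequality in iii'). Hence
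$$G(x_b,a)\ge G(x_a+u,a)-C\sigma. \tag{17}$$
On the other hand, iv'), the inequality $\Gamma(u)\ge\Gamma(d)$ and (16) give
$$G(x_a+u,a)\ge G(x_a,a)+\Gamma(d)-C\varepsilon^{1+\theta}\ge G(x_b,a)+\rho\|d\|^2-C\varepsilon^{1+\theta}. \tag{18}$$
Combining (17) and (18), we obtain
$$\rho\|d\|^2\le C\big(\varepsilon\|d\|+\varepsilon^{1+\theta}\big).$$
Since $\theta\le1$, this proves (14).

It remains to treat the last assertion. The first coordinate is bounded above on $Z$, so (R2) implies that $X_a$ is bounded. By Lemma 6,
$$\|x_b-x_a\|\le\operatorname{diam}X_a+\|b-a\|/\gamma_1,\qquad b\in A.$$
For $b\notin U$ the right-hand side is at most $C\|b-a\|$. □

## 4. CONVERGENCE RESULTS

Let $\hat a(N)$, $N=1,2,\dots$, be statistical estimates of $a$ with values in $A$. For the equivalent II, the rate theorem of [12], Theorem 6 there, concerns only the optimal value. We can now treat the solution. If an event below is not measurable, $P$ is to be read as inner probability.

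**Theorem 3.** Let i')–iv') and one of (R1), (R2) be fulfilled at $a$, and put $\beta=(1+\theta)/2$. Suppose that $\nu_N\to\infty$ and that a distribution function $\Psi$ satisfies
$$\liminf_{N\to\infty}P\{\nu_N\|\hat a(N)-a\|<c\}\ge\Psi(c),\qquad c>0.$$
Then, with the constant $C$ of (14),
$$\liminf_{N\to\infty}P\{\nu_N^\beta\|x_{\hat a(N)}-x_a\|<c\}\ge\Psi\big((c/C)^{1/\beta}\big),\qquad c>0.$$
If $\theta=1$ and (R2) holds, then also
$$\mathsf E\|x_{\hat a(N)}-x_a\|^2\le C^2\,\mathsf E\|\hat a(N)-a\|^2\qquad\text{for every }N.$$

*Proof.* For large $N$, the inequality $\nu_N\|\hat a(N)-a\|<(c/C)^{1/\beta}$ implies $\hat a(N)\in U$. The first assertion then follows from (14).

Under (R2), relation (13) holds near every point of $A$. So $b\mapsto x_b$ is continuous, and $x_{\hat a(N)}$ is measurable. The second assertion follows from the global form of (14). □

**Remarks.**

1. Let $\theta=1$, $a\in\operatorname{int}A$ and $\mathsf E\|\xi\|^2<\infty$. For an independent sample from $P_a$, take the sample mean minus $\mathsf E\xi$, replaced by a fixed point of $A$ when it falls outside $A$. Then $\|x_{\hat a(N)}-x_a\|=O_P(N^{-1/2})$. A square-root estimate gives only $O_P(N^{-1/4})$.

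2. For the equivalent I, suppose that i)–iii) hold and $\omega(t)=O(t^\tau)$. The same proof gives the first assertion of Theorem 3 for $\bar x_{\hat a(N)}$, with $\beta=1/(2-\tau)$ and the constant of Theorem 1.

## 5. SHARPNESS OF THE STABILITY RESULTS

In all three examples $X=E_2^+$, the functions $f_i$ are affine, (R2) holds, and $g$ does not depend on $z$. The set $A$ is a small ball around $a$. We use the coordinates
$$s=x_1+x_2-2,\qquad t=x_1-x_2.$$
The solutions lie near $s=t=0$, where the sign constraints are inactive. All the problems are convex, so the Kuhn–Tucker conditions are sufficient for optimality.

For $\tau\in(0,1]$ we define the convex function
$$\psi(p,q)=\max_{0\le m\le1}\{m^\tau p^+-mq-m^2\}.$$
Splitting $m^2$ into two halves shows that
$$0\le\psi(p,q)\le C\big(|p|^{2/(2-\tau)}+q^2\big). \tag{19}$$
If $p>0$, $m\in(0,1)$ and
$$\tau m^{\tau-1}p=q+2m, \tag{20}$$
then $m$ is the maximizer, and $(m^\tau,-m)$ is a subgradient of $\psi$ at $(p,q)$.

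**Example 1 (the exponent in (14) is optimal).** Given $\theta\in(0,1]$, put $\tau=2\theta/(1+\theta)$, so that $2/(2-\tau)=1+\theta$. Let $\ell=1$, $f=s$ and $\alpha=1/2$, and let $\xi$ be uniform on $[-1,1]$. The constraint is then $s\le b$. Take
$$g=s-s^2-t^2-\psi(s,t).$$
For $a=0$ the solution is $s=t=0$. By (19), assumptions i')–iv') hold.

For small $m>0$ put $b=5m^{2-\tau}/(2\tau)$. By (20), $g$ has the supergradient $(1-2b-m^\tau,0)$ at $(s,t)=(b,m/2)$. Its first component is positive, so this point is optimal. Hence
$$\|x_b-x_0\|\ge c\,b^{(1+\theta)/2}$$
with some $c>0$, for all small $b>0$. Letting $\theta$ be small, we also see that no exponent above $1/2$ holds in general without iv').

**Example 2 ($r$-concavity cannot be replaced by convexity of the feasible sets).** Let $\tau\in(0,1)$ and
$$V(p,q)=2+q+\psi(p,q).$$
This function is convex and nondecreasing. It satisfies $V\ge\max\{1+p^+,2+q\}$, and $V=1$ for $p\le0$, $q\le-2$.

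The maximizer $m(p,q)$ in the definition of $\psi$ is unique. It is nonincreasing and Lipschitz in $q$, and it is positive for $p>0$. The derivative $\partial_p(1/V)$ equals $-m^\tau/V^2$ for $p>0$ and vanishes for $p<0$. It is therefore nondecreasing and locally Lipschitz in $q$. Consequently $\partial_q\partial_p(1/V)$ is the probability density of a pair $(\xi_1,\xi_2)$ with
$$P\{\xi_1\ge p,\ \xi_2\ge q\}=1/V(p,q).$$

Let $\xi_3$ be independent of this pair and uniform on $[0,1]$. Then $P_0$ is absolutely continuous, and
$$Z=\{y:\alpha V(y_1,y_2)+y_3^+\le1\}$$
is convex for every $\alpha$. Take
$$\alpha=\tfrac14,\qquad f=(s,\ s+t/2,\ s-t/8),\qquad g=s-s^2-t^2,\qquad a=(0,0,-\tfrac12).$$
After a modification of $g$ outside a large ball, all assumptions of [12, Theorem 2] hold.

For $b=a+(-p,0,\zeta/4)$, the constraint near the origin reads
$$5s+\psi(s+p,\ s+t/2)\le\zeta.$$
For $b=a$ the solution is $s=t=0$. For small $m>0$ put
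$$t_m=\frac m{4(5+m^\tau-m)},\qquad p=\frac{m^{1-\tau}(t_m/2+2m)}\tau,\qquad\zeta=\psi(p,t_m/2).$$
The constraint is active at $(0,t_m)$. By (20), its left-hand side has the subgradient $(5+m^\tau-m,\,-m/2)$ there. This is a positive multiple of $\nabla g=(1,-2t_m)$, so $(0,t_m)$ is optimal.

Now $t_m\ge m/24$, while $\|b-a\|=O(m^{2-\tau})$ by (19). The exponent at $a$ is therefore at most $1/(2-\tau)$. This can be arbitrarily close to $1/2$, although the data are linear-quadratic.

**Example 3 (the estimate (14) is not uniform in $a$).** We adapt Robinson's example [14] to a single chance constraint. Let $\xi$ be uniform on $[0,1]^3$, and take
$$\alpha=\tfrac14,\qquad f=(s,\ s+t/2,\ s-t/2),\qquad g=s-s^2-t^2,\qquad a=(0,-\tfrac12,-\tfrac12).$$
Theorem 2 applies with $\theta=1$ at every parameter near $a$. For $b=a+(0,\ \zeta+\lambda/2,\ \zeta-\lambda/2)$, the constraint near the origin is
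$$-\log(1-s^+)-\log\big[(\tfrac12+\zeta-s)^2-\tfrac14(t-\lambda)^2\big]\le\log4.$$

Let $\lambda>0$ be small and $k\in\{9/2,\,5\}$. Put $t_k=\lambda/(1+k)$, and define $\zeta=\zeta_k>0$ by $\zeta+\zeta^2=k^2t_k^2/4$. The constraint is active at $(0,t_k)$. The subdifferential of its left-hand side there is
$$[4+8\zeta,\ 5+8\zeta]\times\{-2kt_k\}.$$
For small $\lambda$ this set contains $k\nabla g=(k,-2kt_k)$. So $(0,t_k)$ is optimal.

Since $\zeta_k\le\lambda^2/4$, the two parameters differ by $O(\lambda^2)$. The two values $t_k$ differ by $\lambda/66$. Both parameters tend to $a$ as $\lambda\to0$. Hence the exponent $1/2$ in the two-point estimate (13) cannot be increased in any neighbourhood of $a$.

## 6. CONCLUSION

Under the assumptions of Theorem 2, the stability exponent guaranteed at a fixed parameter is determined by the smoothness of the constraint functions and of the expected objective. Irregularities of an $r$-concave distribution function in the constraint do not lower it. The square root remains optimal when both parameters vary, but statistical estimation needs only the estimate at the true parameter.

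We have not obtained an explicit constant in (14) or a limit distribution for the estimated solution. Problems with several joint chance constraints are not covered.

## REFERENCES

[1] S. G. Bobkov: Large deviations and isoperimetry over convex probability measures with heavy tails. Electron. J. Probab. *12* (2007), 1072–1100.

[2] J. F. Bonnans and A. Shapiro: Perturbation Analysis of Optimization Problems. Springer-Verlag, New York 2000.

[3] C. Borell: Convex set functions in $d$-space. Period. Math. Hungar. *6* (1975), 111–136.

[4] W. Cook, A. M. H. Gerards, A. Schrijver and É. Tardos: Sensitivity theorems in integer linear programming. Math. Programming *34* (1986), 251–264.

[5] Y. Cui, T. Hoheisel, T. T. A. Nghia and D. Sun: Lipschitz stability of least-squares problems regularized by functions with $C^2$-cone reducible conjugates. arXiv:2409.13118 (2024).

[6] R. A. DeVore and G. G. Lorentz: Constructive Approximation. Springer-Verlag, Berlin 1993.

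[7] J. C. Duchi, P. L. Bartlett and M. J. Wainwright: Randomized smoothing for stochastic optimization. SIAM J. Optim. *22* (2012), 674–701.

[8] R. Henrion and W. Römisch: Hölder and Lipschitz stability of solution sets in programs with probabilistic constraints. Math. Programming *100* (2004), 589–611.

[9] R. Henrion and W. Römisch: Lipschitz and differentiability properties of quasi-concave and singular normal distribution functions. Ann. Oper. Res. *177* (2010), 115–125.

[10] D. S. Hochbaum and J. G. Shanthikumar: Convex separable optimization is not much harder than linear optimization. J. Assoc. Comput. Mach. *37* (1990), 843–862.

[11] A. J. Hoffman: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards *49* (1952), 263–265.

[12] V. Kaňková: Stability in stochastic programming — the case of unknown location parameter. Kybernetika *29* (1993), 1, 80–101.

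[13] D. Klatte: Upper Lipschitz behavior of solutions to perturbed $C^{1,1}$ programs. Math. Programming *88* (2000), 285–311.

[14] S. M. Robinson: Generalized equations and their solutions, Part II: Applications to nonlinear programming. Math. Programming Stud. *19* (1982), 200–221.

[15] W. Römisch and R. Schultz: Stability analysis for stochastic programs. Ann. Oper. Res. *30* (1991), 241–266.

[16] W. Römisch and R. Schultz: Lipschitz stability for stochastic programs with complete recourse. SIAM J. Optim. *6* (1996), 531–547.

[17] A. Shapiro: Quantitative stability in stochastic programming. Math. Programming *67* (1994), 99–108.
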